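# Blind Deconvolution on Large Graphs: Cuts, Localization, and Critical Diffusion Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long sparse sources may diffuse over a large network before the linear program of Ye and Mateos stops recovering them. On bounded-degree graphs with $N$ nodes, the known guarantee covers diffusion times of order at most $N^{-1/2}$. We show that the answer depends on how the diagonal of the inverse filter varies across nodes, an effect that is absent in the time domain. Recovery is exact under diagonal dominance if this variation can be routed as a flow along the edges. It fails, however many signals are observed, if the variation overloads a cut and the graph eigenvectors are localized. Expanders and vertex-transitive graphs therefore tolerate a diffusion time independent of $N$. On strongly disordered $d$-dimensional lattices we determine the critical time up to constants. It is $N^{-1/2}$ for $d=1$, $(\log N)^{-3/4}$ for $d=2$, and $(\log N)^{-1/d}$ for $d\ge3$. These are the reciprocals of the classical rates for minimax grid matching.

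## 1. Introduction

Heat, opinions and infections spread along the edges of a network, and a later snapshot is a blurred image of the few nodes where they started. Graph signal processing models the blur as a graph filter, a polynomial in a matrix that encodes the topology. When the filter is unknown, locating the sources is a blind deconvolution problem [4].

**Problem description.** Ye and Mateos [1], building on [3], estimate the inverse filter by a linear program. It minimizes the $\ell_1$ norm of the deconvolved signals while fixing the trace of the filter. Their analysis predicts success when the filter is close to the identity, that is, when the diffusion has been brief. We ask how brief it must be as the network grows. Since a brief diffusion is local, one might expect size to be irrelevant. This turns out to be false on disordered lattices of every dimension.

**Related work and contributions.** The program originates in the time-domain method of Wang and Chi [5]. Sun and Donoho [6] study a related tradeoff between sparsity and prior knowledge of the filter. Time-domain filters have constant diagonals, so the effect studied here does not occur there.

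For graphs, the best guarantee we know for this program is [1, Theorem 1], as restated in [2, Theorem 1]. It requires the inverse frequency response to lie within a bounded Euclidean distance of the all-ones vector. On graphs with bounded degrees and weights bounded above and below, this limits the diffusion time to $O(N^{-1/2})$. We know of no converse.

We prove a sufficient condition (Theorem 1) and a necessary condition (Theorem 2), both in terms of cuts. They lead to the following rates, of which the last four are sharp.

| Graph | Admissible diffusion time |
|---|---|
| Vertex-transitive graph or bounded-degree expander | at least a constant |
| Strongly disordered torus, $d\ge3$ | $(\log N)^{-1/d}$ |
| Strongly disordered torus, $d=2$ | $(\log N)^{-3/4}$ |
| Strongly disordered cycle | $N^{-1/2}$ |
| Worst connected unweighted graph of degree at most 51 | $N^{-1/2}$ |

The mechanism is the competition between bulk fluctuations and boundary cost that Imry and Ma [9] identified in random-field magnets. The exponents are those of Leighton and Shor [10] and Shor and Yukich [11], whose matching theorems we use. Our planar construction adapts the triangle construction of Ding and Wirth [13], including their device of inspecting only part of each triangle. Our localization estimate follows Aizenman and Molchanov [14], with spectral averaging as in [15]. What is new is the reduction of blind deconvolution to this random-field problem, in both directions.

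Section 2 fixes the model, and Section 3 explains the mechanism. Section 4 gives the general guarantees, and Section 5 derives the critical times. Proofs are in the appendices.

*Notation:* For a matrix, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, $\|\cdot\|_\infty$ the largest absolute row sum, $\|\cdot\|$ the spectral norm, and $\operatorname{dg}(\cdot)$ the vector of diagonal entries. The entrywise product is $\circ$. For a vector $a$, we write $\bar a$ for its mean and $a(U)=\sum_{i\in U}a_i$. We set $D_U=\operatorname{diag}(\mathbf 1_U)$. Positive constants $c,C$ may change from line to line and never depend on $N$, $P$ or $t$.

## 2. Preliminaries and Problem Statement

### 2.1. Graph filters and sources

Let $\mathcal V$ be a set of $N\ge2$ nodes. The graph-shift operator $S$ is a real symmetric matrix whose nonzero off-diagonal entries form a connected graph. We scale it so that $\|S\|_\infty\le1$. Fix an orthonormal eigenbasis $V=[v_1,\dots,v_N]$. The graph filters are the elements of the algebra
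$$\mathcal A=\{V\operatorname{diag}(w)V^\top: w\in\mathbb R^N\}.$$

We observe $Y=H_0X$, where $H_0\in\mathcal A$ is invertible and $X=[x_1,\dots,x_P]$ is Bernoulli–Gaussian with parameter $\theta\in(0,1)$. That is, $X_{ip}=\Omega_{ip}\Gamma_{ip}/\sqrt\theta$ with independent $\Omega_{ip}\sim\text{Bernoulli}(\theta)$ and $\Gamma_{ip}\sim\text{Normal}(0,1)$. The scale ambiguity is fixed by requiring $G_0=H_0^{-1}$ to have trace $N$.

### 2.2. Problem formulation

The estimator of [1] is
$$\min_{G\in\mathcal A}\ \|GY\|_1\quad\text{s. to}\quad\operatorname{tr}G=N. \tag{1}$$
A solution $\hat G$ gives the source estimate $\hat X=\hat GY$. Our goal is to determine when $G_0$ solves (1).

The guarantee in [2] is $\|\tilde g_0-\mathbf 1\|_2\le d_0$, where $\tilde g_0$ lists the eigenvalues of $G_0$ and $d_0\le\theta^{-1/2}$. The September 2024 version of [1] has $Nd_0$ on the right. We compare with the later form, which is what that argument yields when the factor $N$ in $\mathbf 1^\top(a\mathbf 1)=Na$ is retained.

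## 3. The Linear Program as a Balance Condition

The substitution $W=GH_0$ turns (1) into
$$\min_{W\in\mathcal A}\ \|WX\|_1\quad\text{s. to}\quad\operatorname{tr}(G_0W)=N, \tag{2}$$
and the desired solution becomes $W=I$. Write
$$m_i=\frac1P\sum_{p=1}^P|X_{ip}|,\qquad \beta=\mathbb E\,m_i=\sqrt{2\theta/\pi}.$$

Suppose that some filter were equal to $D_U$. It would cost $P\,m(U)$ and contribute $\sum_{i\in U}(G_0)_{ii}$ to the constraint. The program would then prefer any region whose share of the trace exceeds its share of the source mass. A graph filter cannot switch off abruptly across an edge, and the resulting cost at the boundary protects the true solution.

The following quantities measure this competition.

**Definition 1 (Cut discrepancy).** For $a\in\mathbb R^N$, let
$$\chi(a)=\max_{\emptyset\ne U\subsetneq\mathcal V}\frac{|a(U)-|U|\bar a|}{\operatorname{cut}(U)},\qquad \operatorname{cut}(U)=\sum_{i\in U,\,j\notin U}S_{ij}^2 .$$
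Let $\Lambda=\mathbb E\,\chi(\xi)$, where $\xi$ has independent uniform $\pm1$ entries. Let $R$ be the largest effective resistance between two nodes when the edges have conductances $S_{ij}^2$.

The function $\chi$ is a seminorm that vanishes on constants. Also $R\ge1$, because the conductances at each node sum to at most one.

## 4. Recovery Guarantees

### 4.1. Exact recovery conditions

Let $\rho(G)=\max_i\sum_{j\ne i}|G_{ij}|$.

**Theorem 1 (Exact recovery).** For $\theta,\epsilon\in(0,1)$ there is a constant $C=C(\theta,\epsilon)$ with the following property. If
$$\rho(G_0)+\chi(\operatorname{dg}G_0)\le(1-\epsilon)(1-\theta) \tag{3}$$
and $P\ge C(R+\Lambda^2)\log^2(NP)$, then $G_0$ is the unique solution of (1) with probability at least $1-1/N$.

*Proof.* See Appendix A. ∎

The first term in (3) is local, and only the second involves the large-scale geometry. Every density $\theta<1$ is allowed, whereas [1] assumes $\theta\le0.324$. Condition (3) and the condition of [2] are not nested for arbitrary filters. For diffusions, (3) removes the factor $N^{-1/2}$ in two important cases.

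*Constant diagonal.* If $S$ is invariant under a transitive group of node permutations, every function of $S$ has $\chi(\operatorname{dg}G_0)=0$. The heat filter $G_0\propto e^{\pm tS}$ then satisfies (3) for $0\le t\le c$. If $S$ has zero diagonal, the PageRank-type filter $H_0=(I-tS)^{-1}$ is covered for all $0\le t<1-\theta$, on every connected graph.

*Expanders.* Suppose $\operatorname{cut}(U)\ge h|U|$ whenever $|U|\le N/2$. Then $\chi(a)\le\max_i|a_i-\bar a|/h$, so $\Lambda\le2/h$. Cheeger's inequality gives $R\le4/h^2$. The heat filter is therefore recovered for $t\le ch$ once $P\ge Ch^{-2}\log^2(NP)$.

### 4.2. An obstruction from localized eigenvectors

The graph enters the guarantee of [1] through the largest singular value of $\tilde U=(V\circ V)(I-\mathbf 1\mathbf 1^\top/N)$. Our converse uses the individual entries of
$$\Pi=\tilde U\tilde U^\top+\mathbf 1\mathbf 1^\top/N,\qquad \Pi_{ij}=\sum_kV_{ik}^2V_{jk}^2 .$$
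When the spectrum is simple, this is Godsil's average mixing matrix [7, 8]. Define the *spectral perimeter*
$$\operatorname{per}(U)=\sum_{i\in U}\Big(\sum_{j\notin U}\Pi_{ij}\Big)^{1/2}+\sum_{i\notin U}\Big(\sum_{j\in U}\Pi_{ij}\Big)^{1/2}.$$

**Theorem 2 (Necessary balance).** For each $U\subset\mathcal V$ there is a matrix $E_U=-E_{U^c}$, depending only on $V$ and $U$, such that $\eta_U:=\|E_UX\|_1/P$ has $\mathbb E\,\eta_U\le\operatorname{per}(U)$ and every solution of (1) satisfies
$$\frac{\sum_{i\in U}(G_0)_{ii}}{N}\cdot\frac{\|\hat X\|_1}{P}\le m(U)+\eta_U . \tag{4}$$

*Proof.* See Appendix B. ∎

When the eigenvectors are exponentially localized on a lattice, $\operatorname{per}(U)$ is at most of the order of the number of boundary edges. Theorems 1 and 2 then constrain the same discrepancy from opposite sides.

## 5. Critical Diffusion Times

### 5.1. Disordered lattices

Consider diffusion on the torus $\mathcal V=(\mathbb Z/n\mathbb Z)^d$, with $N=n^d$, in which each node loses mass at its own rate. With $L\succeq0$ the combinatorial Laplacian, put
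$$S=\frac{L+\kappa\operatorname{diag}(\omega)}{4d+\kappa},\qquad \omega_i\ \text{i.i.d. uniform on }[0,1],\qquad\kappa>0. \tag{5}$$
Then $0\preceq S\preceq I$ and $\|S\|_\infty\le1$. The estimator knows $S$, which is independent of $X$.

Let $G_0\propto\varphi(tS)$ for a time $t\in[0,1]$. Here $\varphi$ is analytic in a disc about $0$ of radius greater than one, and $\varphi,\varphi'>0$ on $[0,1]$. Examples are heat diffusion ($\varphi(z)=e^z$), the resolvent ($1+z$), and $k$ rounds of averaging ($(1-z/2)^{-k}$). Set
$$\Lambda_1=N^{1/2},\qquad\Lambda_2=(\log N)^{3/4},\qquad\Lambda_d=(\log N)^{1/d}\quad(d\ge3).$$

**Theorem 3 (Critical time).** Fix $d,\kappa,\theta,\varphi$ and $\delta>0$. There are $c,C>0$ such that, for all large $N$, each conclusion below holds with probability at least $1-\delta$.

(a) If $t\le c/\Lambda_d$ and $P\ge C\Lambda_d^2\log^2N$, then $G_0$ is the unique solution of (1).

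Suppose in addition that $\kappa\ge256d^2$.

(b) If $C/\Lambda_d\le t\le1$, then $G_0$ is not a solution of (1), whatever the value of $P\ge1$.

(c) If $d=1$ and $P\le cN$, then $G_0$ is not a solution of (1), even when $t=0$.

(d) If $t>0$ is held fixed as $N$ grows, then every solution has $\|\hat X-X\|_1\ge ct\|X\|_1$, whatever the value of $P\ge1$.

*Proof.* See Appendix C. ∎

Without disorder the torus is vertex-transitive and tolerates a constant time. With strong disorder, no fixed time is admissible in any dimension. The offending region is half of the cycle for $d=1$, a region with a boundary adjusted at many scales for $d=2$, and a small cube of unusually leaky nodes for $d\ge3$.

Part (d) shows that the failure is substantial. Returning $Y$ without any deconvolution already has relative error $O(t)$. Part (c) shows that the constant in the sample bound of [1, Theorem 1] must grow at least linearly with $N$ on some graphs.

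### 5.2. Unweighted graphs

The obstruction needs neither randomness nor diagonal entries in $S$.

**Proposition 1 (Worst case).** Let $S=A/51$, where $A$ is the adjacency matrix of a connected unweighted graph with degrees at most 51. Let $G_0\propto e^{-tS}$ with $t\in[0,1]$. Fix $\theta$ and $\delta>0$, and let $N$ be large.

(a) On every such graph, if $t\le cN^{-1/2}$ and $P\ge CN^2\log^2N$, then $G_0$ is the unique solution of (1) with probability at least $1-\delta$.

(b) For every $N$ divisible by 202 there is such a graph on which, if $t\ge CN^{-1/2}$ and $P\ge N$, the filter $G_0$ fails to solve (1) with probability at least $1-\delta$.

*Proof.* See Appendix D. ∎

## 6. Concluding Summary and Future Work

The trace constraint in (1) couples all parts of a network. We showed that the program succeeds when the edges can carry the imbalance of the inverse filter's diagonal, and fails when they cannot and the eigenvectors are localized. This determines the critical diffusion time on strongly disordered lattices and the worst case among unweighted graphs of degree at most 51.

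The negative results concern program (1). They do not rule out identifiability or recovery by other estimators, including the reweighted iterations of [1]. We have not proved Theorem 3(b) for weak disorder, and we do not claim that the logarithmic factors in the sample sizes are optimal.

## Appendix A. Proof of Theorem 1

Constants here depend only on $\theta$ and $\epsilon$. We begin with two deterministic lemmas. The first converts a flow into a matrix orthogonal to all filters, using the virial identity that a commutator with $S$ has zero expectation in each eigenvector.

**Lemma 1.** If $\bar a=0$, there is a symmetric $K$ with $\operatorname{dg}K=a$, $\|K\|_\infty\le\chi(a)$, and $\operatorname{tr}(KW)=0$ for all $W\in\mathcal A$.

*Proof.* By max-flow min-cut duality [16], there is an antisymmetric flow $\phi$ with $\sum_j\phi_{ij}=a_i$ and $|\phi_{ij}|\le\chi(a)S_{ij}^2$. Set $F_{ij}=\phi_{ij}/(2S_{ij})$ on edges and $F_{ij}=0$ elsewhere. Then $F$ is antisymmetric and $\|F\|_\infty\le\chi(a)/2$.

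The matrix $K=FS-SF$ is symmetric, with $K_{ii}=2\sum_jS_{ij}F_{ij}=a_i$ and $\|K\|_\infty\le\chi(a)$. Finally, $\operatorname{tr}(KW)=\operatorname{tr}(F(SW-WS))=0$. ∎

Let $\mathcal A_0$ be the space of traceless filters. Write $W=D+M$, with $D$ the diagonal part and $M$ the off-diagonal part.

**Lemma 2.** The map $W\mapsto\|M\|_F$ is a Euclidean norm on $\mathcal A_0$. Every orthonormal basis $W_\alpha=D_\alpha+M_\alpha$ satisfies $\sum_\alpha M_\alpha^2\preceq16R\,I$.

*Proof.* Let $a=\operatorname{dg}W$. Since $SD-DS=MS-SM$,
$$\sum_{i<j}S_{ij}^2(a_i-a_j)^2=\tfrac12\|SD-DS\|_F^2\le2\|M\|_F^2 .$$
The variational definition of effective resistance gives $|a_i-a_j|\le\sqrt{2R}\,\|M\|_F$. As $\bar a=0$, it follows that
$$\|D\|\le\sqrt{2R}\,\|M\|_F,\qquad\|W\|\le(1+\sqrt{2R})\|M\|_F .$$
This proves the first claim.

Each $W_{ii}$ and each $v_k^\top Wv_k$ is a linear functional on $\mathcal A_0$. Its squared norm is the sum of its squared values on the basis. Hence $\sum_\alpha D_\alpha^2\preceq2R\,I$ and $\sum_\alpha W_\alpha^2\preceq(1+\sqrt{2R})^2I$. Now use $M_\alpha^2\preceq2W_\alpha^2+2D_\alpha^2$ and $R\ge1$. ∎

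We give $\mathcal A_0$ this Euclidean structure and construct a dual certificate. Put $\ell=\log(NP)$ and $J_p=I-\operatorname{diag}(\Omega_{1p},\dots,\Omega_{Np})$. For large enough constants, each of the finitely many events below fails with probability at most $(NP)^{-2}$.

**Step 1: the magnitudes.** For $i\ne j$, let $c_{ij}=P^{-1}\sum_p(1-\Omega_{ip})|X_{jp}|$. Bernstein's inequality and Gaussian tail bounds give, simultaneously for all indices,
$$\bar m\le(1+\tfrac\epsilon8)\beta,\quad c_{ij}\ge(1-\tfrac\epsilon8)(1-\theta)\beta,\quad\sum_pX_{jp}^2\le2P,\quad|X_{ip}|\le C\sqrt\ell. \tag{6}$$

The variables $m_i-\beta$ are independent, centered, and sub-Gaussian with parameter $C/\sqrt P$. Symmetrization, the contraction principle and Kahane's inequality [17, Ch. 4 and 6] give, for $q=2\ell$,
$$\|\chi(m)\|_{L^q}\le2\,\big\|\max_i|m_i-\beta|\big\|_{L^q}\,\|\chi(\xi)\|_{L^q}\le Cq\Lambda/\sqrt P .$$
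By Markov's inequality we may thus assume $\chi(m)\le\epsilon(1-\theta)\beta/8$. All these events depend only on the matrix $|X|$ of absolute values.

**Step 2: a certificate in conditional mean.** Apply Lemma 1 to $a=m-\bar m\operatorname{dg}G_0$, and set $Z=\bar mG_0+K$. Then $Z$ is symmetric, $\operatorname{dg}Z=m$, and
$$\operatorname{tr}(ZW)=\bar m\operatorname{tr}(G_0W)\qquad(W\in\mathcal A).$$
Moreover,
$$\rho(Z)\le\bar m\big(\rho(G_0)+\chi(\operatorname{dg}G_0)\big)+\chi(m).$$

Define $B_{ij}=Z_{ij}/c_{ij}$ for $i\ne j$, and $B_{ii}=0$. By (3) and Step 1, every absolute row sum and column sum of $B$ is at most
$$\frac{(1+\epsilon/8)(1-\epsilon)+\epsilon/8}{1-\epsilon/8}\le1-\frac\epsilon2 .$$
In particular $\|B\|\le1$.

Let $q_p=(I+J_pB)\operatorname{sgn}(x_p)$. This vector equals $\operatorname{sgn}(x_p)$ on the support of $x_p$. Its other entries have size at most $1-\epsilon/2$. The signs of $X$ are independent of $|X|$, and $B$ depends only on $|X|$, so
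$$\mathbb E\Big[\sum_pq_px_p^\top\,\Big|\,|X|\Big]=\sum_p(I+J_pB)\operatorname{diag}(|x_p|)=PZ. \tag{7}$$

Split the columns into two sets $\mathcal I_1,\mathcal I_2$ whose sizes differ by at most one. Define the linear functionals
$$\mathcal E_h(W)=\sum_{p\in\mathcal I_h}\Big(q_p^\top Wx_p-\mathbb E\big[q_p^\top Wx_p\,\big|\,|X|\big]\Big),\qquad h=1,2.$$
The diagonal part of $W$ does not contribute, since $q_p^\top Dx_p=\sum_iD_{ii}|X_{ip}|$.

Given $|X|$, the variable $\mathcal E_h(W)$ is a centered quadratic form in the independent signs of the columns in $\mathcal I_h$. Its matrix is block diagonal, with blocks
$$(I-J_p)(I+J_pB)^\top M\operatorname{diag}(|x_p|).$$
By (6), this matrix has Frobenius norm at most $\sqrt{8P}\|M\|_F$ and spectral norm at most $C\sqrt\ell\|M\|_F$. The Hanson–Wright inequality [19] and $P\ge\ell^2$ give, for each fixed $W$,
$$|\mathcal E_h(W)|\le C\sqrt{P\ell}\,\|M\|_F \tag{8}$$
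with conditional probability at least $1-(NP)^{-4}$.

**Step 3: the entries off the support.** Define $T_p:\mathcal A_0\to\mathbb R^N$ by $T_pW=J_pWx_p=J_pMx_p$. Since $M$ has zero diagonal, $(Mx_p)_i$ is independent of $\Omega_{ip}$. Therefore $\mathbb E\,T_p^*T_p=(1-\theta)I$.

In the basis of Lemma 2, $T_p=J_p\sum_jX_{jp}A_j$, where $A_j$ has columns $M_\alpha e_j$. These matrices satisfy
$$\sum_jA_j^\top A_j=I,\qquad\sum_jA_jA_j^\top=\sum_\alpha M_\alpha^2\preceq16R\,I.$$
Conditioning on $\Omega$, the bound for matrix Gaussian series [18, Theorem 4.1.1] gives
$$\Pr(\|T_p\|\ge u)\le2N e^{-\theta u^2/(32R)}.$$
We may thus assume $\|T_p\|^2\le CR\ell$ for all $p$.

Integrating this tail shows that replacing $T_p^*T_p$ by zero when $\|T_p\|^2>CR\ell$ changes its mean by at most $(1-\theta)/2$ in norm. Apply the matrix Chernoff inequality [18, Theorem 5.1.1] to the truncated summands. It gives
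$$\Sigma_h:=\sum_{p\in\mathcal I_h}T_p^*T_p\succeq cP\,I,\qquad h=1,2, \tag{9}$$
except with probability $2Ne^{-cP/(R\ell)}$.

**Step 4: exact correction.** Each half of the data corrects the error of the other. The use of independent batches is borrowed from the golfing scheme [21]. For $p\in\mathcal I_2$, put
$$W^{ip}=\Sigma_2^{-1}T_p^*e_i,\qquad (q_p')_i=-\mathcal E_1(W^{ip}).$$
Then $q_p'$ vanishes on the support of $x_p$. For $W\in\mathcal A_0$,
$$\sum_{p\in\mathcal I_2}(q_p')^\top Wx_p=-\mathcal E_1\Big(\Sigma_2^{-1}\sum_{p\in\mathcal I_2}T_p^*T_pW\Big)=-\mathcal E_1(W).$$
Both ends of this identity vanish for $W=I$, so it holds on all of $\mathcal A$.

The element $W^{ip}$ has norm at most $C\sqrt{R\ell}/P$ and depends only on the columns in $\mathcal I_2$. We can therefore apply (8) conditionally on those columns. A union bound gives
$$|(q_p')_i|\le C\ell\sqrt{R/P}\le\epsilon/4.$$
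Define $q_p'$ for $p\in\mathcal I_1$ by exchanging the halves.

Let $Q$ have columns $q_p+q_p'$. It equals $\operatorname{sgn}X$ on the support, and its other entries have size less than one. By (7),
$$\langle Q,WX\rangle=P\bar m\operatorname{tr}(G_0W)\qquad(W\in\mathcal A).$$
Every $W$ feasible for (2) thus satisfies $\|WX\|_1\ge P\bar mN=\|X\|_1$. Equality forces $WX$ to vanish off the support of $X$. By (9), the traceless part of $W$ is then zero, and feasibility gives $W=I$. ∎

## Appendix B. Proof of Theorem 2

For every $W\in\mathcal A$,
$$\frac{\operatorname{tr}(G_0W)}{N}\,\|\hat X\|_1\le\|WX\|_1. \tag{10}$$
This is trivial if the trace is nonpositive. Otherwise a positive multiple of $W$ is feasible for (2).

Let $p_k=\sum_{j\in U}V_{jk}^2$ and $W_U=\sum_kp_kv_kv_k^\top$. This is the orthogonal projection of $D_U$ onto $\mathcal A$, so $\operatorname{tr}(G_0W_U)=\sum_{i\in U}(G_0)_{ii}$. With $E_U=W_U-D_U$, inequality (10) gives (4).

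Row $i$ of $E_U$ has squared Euclidean norm
$$\sum_kV_{ik}^2(p_k-\mathbf 1_U(i))^2\le\sum_kV_{ik}^2|p_k-\mathbf 1_U(i)|=\sum_{j:\,\mathbf 1_U(j)\ne\mathbf 1_U(i)}\Pi_{ij}.$$
Since $\mathbb E|y^\top x_p|\le\|y\|_2$ for every $y$, we obtain $\mathbb E\,\eta_U\le\operatorname{per}(U)$. ∎

## Appendix C. Proof of Theorem 3

Constants may now depend on $d,\kappa,\theta,\varphi$. Let $\partial U$ be the set of edges leaving $U$. Then $\operatorname{cut}(U)$ is a constant multiple of $|\partial U|$.

Write $\varphi(z)=\sum_ka_kz^k$, where $|a_k|\le Ce^{-ck}$. Put $f=\operatorname{dg}\varphi(tS)$, so that $\operatorname{dg}G_0=f/\bar f$ and $c\le f_i\le C$. By translation invariance, $\gamma=\mathbb Ef_i$ does not depend on $i$.

### C.1. Recovery

**Lemma 3.** For the shift (5), $\Lambda\le C\Lambda_d$.

*Proof.* If $d=1$, every $U$ is a union of arcs with two boundary edges each. Hence $\chi(\xi)\le C\max_k|\xi_1+\dots+\xi_k|$, and Doob's inequality applies.

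For $d\ge2$ we use the matching theorems [10, 11] in the form of [12, Theorem 1.1]. For $N$ independent uniform points in $[0,n]^d$, except with probability $O(N^{-2})$, the counting measure can be transported to Lebesgue measure without moving any mass farther than $C\Lambda_d$. Let $\nu_i$ count the points in unit cell $i$. Outside the exceptional event, $\nu$ can be transported to $\mathbf 1$ within graph distance $s=\lceil C\Lambda_d\rceil$.

Let $\mathsf B$ average a vector over its translates by $\{0,\dots,s-1\}^d$, and put $\psi=\mathsf B^\top\mathbf 1_U$. Across an edge, $\psi$ changes by at most $s^{-d}$ times the number of edges of $\partial U$ within distance $Cs$. Consequently
$$|\langle\mathbf 1_U,\mathsf B(\nu-\mathbf 1)\rangle|\le\sum_i\max_{j:\,\operatorname{dist}(i,j)\le s}|\psi_i-\psi_j|\le Cs|\partial U|.$$
Since $\chi(\mathsf B\nu)\le CN$ always, we get $\mathbb E\chi(\mathsf B\nu)\le Cs$.

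Now give each point an independent random sign, and let $\nu'$ be the vector of signed counts. Because $\chi(\mathsf B\,\cdot)$ vanishes on constants, symmetrization gives $\mathbb E\chi(\mathsf B\nu')\le2\,\mathbb E\chi(\mathsf B\nu)$. The vector $\nu'$ has the law of $\xi\circ|\nu'|$ with $\xi$ independent of $\nu'$, and $\mathbb E|\nu_i'|\ge\Pr(\nu_i=1)\ge1/e$. Jensen's inequality yields $\mathbb E\chi(\mathsf B\xi)\le Cs$.

Finally, a unit translation changes the sum of a $\pm1$ vector over $U$ by at most $|\partial U|$. Hence $\chi(\xi-\mathsf B\xi)\le Cs$. ∎

**Proof of (a).** The entry $(S^k)_{ii}$ lies in $[0,1]$ and depends only on the $\omega_j$ within distance $k$ of $i$. Its mean does not depend on $i$. Color the torus with at most $(4k+1)^d$ colors so that nodes of equal color are more than $2k$ apart.

Within a color class, the centered entries are independent and bounded by one. Symmetrization and contraction give $\mathbb E\chi(\operatorname{dg}S^k)\le2(4k+1)^d\Lambda$. Summing the power series, whose constant term does not contribute, we obtain
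$$\mathbb E\chi(\operatorname{dg}G_0)\le Ct\Lambda_d,\qquad\rho(G_0)\le Ct.$$
If $t\le c/\Lambda_d$ with $c$ small, Markov's inequality shows that (3) holds with $\epsilon=1/2$, with probability at least $1-\delta/2$.

Resistances on the torus are $O(n)$, $O(\log n)$ and $O(1)$ for $d=1$, $d=2$ and $d\ge3$ respectively [20, Ch. 10]. So $R\le C\Lambda_d^2$, and Theorem 1 applies. ∎

### C.2. Localization given partial information

We will choose $U$ after looking at the disorder, and must keep control of $\operatorname{per}(U)$. To this end write $\omega_j=(b_j+u_j)/2$, where the $b_j$ are fair bits and the $u_j$ are uniform on $[0,1]$, all independent. The set $U$ will depend only on the bits.

**Lemma 4.** If $\kappa\ge256d^2$, then $\mathbb E[\Pi_{ij}\mid b]\le3\cdot2^{-\operatorname{dist}(i,j)}$. Consequently, every set $U=U(b)$ satisfies $\mathbb E[\eta_U\mid b]\le C|\partial U|$.

*Proof.* Condition on $b$ and put $T=(4d+\kappa)S$. Its diagonal entries are independent, each uniform on an interval of length $\kappa/2$.

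For a set of nodes $O$ and a fixed real $z$, let $g^O=(T_O-z)^{-1}$, where $T_O$ is the principal submatrix. This inverse exists almost surely. The Schur complement formulas give
$$g^O_{ii}=\frac1{T_{ii}-\zeta},\qquad g^O_{ij}=g^O_{ii}\sum_{l\in O,\ l\sim i}g^{O\setminus i}_{lj}\quad(j\ne i),$$
where $\zeta$ and $g^{O\setminus i}$ do not involve $T_{ii}$. The average of $|g^O_{ii}|^{1/2}$ over $T_{ii}$ is at most $4/\sqrt\kappa\le1/(4d)$. Induction on $|O|$ gives
$$\mathbb E|g^O_{ij}|^{1/2}\le(4d)^{-1}2^{-\operatorname{dist}(i,j)}.$$
For $j\ne i$, the function $\psi(z)=\sum_{l\sim i}g^{\mathcal V\setminus i}_{lj}(z)$ therefore satisfies $\mathbb E|\psi(z)|^{1/2}\le2^{-\operatorname{dist}(i,j)}$.

Let $z_k$ be the eigenvalues of $T$, and put $\mu=\sum_kV_{ik}^2\delta_{z_k}$. The integral of $\mu$ over $T_{ii}\in\mathbb R$ is Lebesgue measure, because $\int\operatorname{Im}(x-\zeta)^{-1}dx=\pi$ when $\operatorname{Im}\zeta>0$. So the average of $\mu$ over $T_{ii}$ has density at most $2/\kappa$ and is supported in $[0,4d+\kappa]$.

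In particular, $\mu$ almost surely gives no mass to the spectrum of $T_{\mathcal V\setminus i}$. Off that spectrum, the eigenvalue equation gives $V_{jk}=V_{ik}\psi(z_k)$. Thus
$$\Pi_{ij}\le\sum_kV_{ik}^2|V_{jk}|^{1/2}\le\int|\psi|^{1/2}d\mu .$$
Averaging first over $T_{ii}$ and then over the other entries gives the first claim. The case $j=i$ is trivial.

A node at distance $r$ from the other side of the cut contributes at most $Ce^{-cr}$ to $\mathbb E[\operatorname{per}(U)\mid b]$, by Jensen's inequality. There are at most $Cr^d|\partial U|$ such nodes. Sum over $r$ and apply Theorem 2. ∎

### C.3. Failure

We write $O_{\mathbb P}(x)$ for a random variable whose ratio to $x$ is bounded in probability, uniformly in $N,P,t$. Note that $\bar m\ge\beta/2$ with probability $1-O(1/N)$.

Let $\Delta(U)=f(U)-|U|\bar f$. If $G_0$ solves (1), then (4) with $\hat X=X$ gives
$$\frac{\bar m}{\bar f}\,\Delta(U)\le m(U)-|U|\bar m+\eta_U .$$
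For $U=U(b)$, the term $m(U)-|U|\bar m$ has conditional mean zero and conditional variance at most $|U|$. By Lemma 4, optimality of $G_0$ therefore requires
$$\Delta(U)\le O_{\mathbb P}\big(|\partial U|+\sqrt{|U|}\big). \tag{11}$$

We use two sensitivity bounds:
$$ct\le\frac{\partial f(\mathcal V)}{\partial\omega_j}\le Ct,\qquad\Big|\frac{\partial f_i}{\partial\omega_j}\Big|\le Ct\,e^{-c\operatorname{dist}(i,j)}. \tag{12}$$
The first holds because the derivative equals $t\kappa(4d+\kappa)^{-1}\varphi'(tS)_{jj}$. The second follows from the power series: $(S^k)_{ii}$ has derivative at most $k$ in absolute value, and zero if $k<\operatorname{dist}(i,j)$.

By (12) and the Efron–Stein inequality, $\operatorname{Var}f(U)\le Ct^2|U|$ for each fixed $U$. The same bound holds after fixing any collection of bits. In particular, $\bar f-\gamma=O_{\mathbb P}(t/\sqrt N)$.

**Proof of (b) for $d\ge3$, and of (d).** Let $s=\lfloor(\tfrac12\log_2N)^{1/d}\rfloor$. There are $\lfloor n/s\rfloor^d$ disjoint cubes of side $s$. Independently, each has all bits equal to one with probability at least $N^{-1/2}$. With probability $1-o(1)$ such a cube exists. Let $U$ be the first.

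By (12), raising a bit at $j\in U$ increases $f(U)$ by at least $ct-Cte^{-c\operatorname{dist}(j,U^c)}$. Changing a bit at $j\notin U$ changes $f(U)$ by at most $Cte^{-c\operatorname{dist}(j,U)}$. The exponential terms sum to at most $Cts^{d-1}$. Comparing $b$ with an independent copy, which has on average $s^d/2$ zeros in $U$, gives
$$\mathbb E[f(U)\mid b]\ge\gamma|U|+cts^d-Cts^{d-1}.$$
With the variance bounds, this shows that $\Delta(U)\ge cts^d$ with probability $1-o(1)$.

For $d\ge3$, the right side of (11) is $O_{\mathbb P}(s^{d-1})$. So (11) fails with probability at least $1-\delta$ once $ts$ exceeds a large constant. This proves (b).

For fixed $t>0$ and any $d$, inequality (4) gives
$$\frac{\|\hat X\|_1}{\|X\|_1}\le\frac{(m(U)+\eta_U)/(|U|\bar m)}{f(U)/(|U|\bar f)}\le\frac{1+O_{\mathbb P}(s^{-1/2})}{1+ct}.$$
Part (d) follows from the triangle inequality.

**Proof of (b) for $d=2$.** For a fixed set of nodes $T$, put
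$$\Phi(T)=\mathbb E[f(\mathcal V)\mid b_T]-N\gamma .$$
This variable is centered. By (12), raising one bit of $T$ increases it by an amount between $ct$ and $Ct$. Its correlations with the individual bits give $\mathbb E\Phi^2\ge ct^2|T|$, and the bounded differences inequality gives $\mathbb E\Phi^4\le Ct^4|T|^2$. By Hölder's inequality,
$$\mathbb E\,\Phi(T)_+\ge ct\sqrt{|T|},\qquad\mathbb E\,\Phi(T)^2\le Ct^2|T|. \tag{13}$$

*Construction.* Let $r=\lfloor\tfrac14\log_4n\rfloor$. At level $k=1,\dots,r$, divide $[0,n]$ into $4^k$ intervals $I$ of length $w_k=n4^{-k}$. Let $\tau_I$ be the symmetric tent function on $I$ of height $h_k=w_k/\sqrt r$.

Start from $F_0\equiv n/4$. Given $F_{k-1}$, let $T_I$ consist of the lattice points $(x,y)$ with $x$ in the middle quarter of $I$ and
$$\tfrac12h_k\le y-F_{k-1}(x)\le\tfrac58h_k .$$
Then $|T_I|\asymp w_kh_k$. Reveal the bits in $T_I$, and set $z_I=1$ if $\Phi(T_I)>0$ and $z_I=0$ otherwise. Put $F_k=F_{k-1}+\sum_Iz_I\tau_I$, with the sum over level $k$. Finally, let
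$$U=\{(x,y):0\le y\le F_r(x)\}.$$

*Boundary length.* The derivatives $\tau_I'$ are mutually orthogonal and have size $2/\sqrt r$ on $I$. Hence $\int_0^n(F_r')^2\le4n$, and $F_r$ has total variation at most $2n$. It follows that $|\partial U|\le5n$. Each $F_k$ is periodic, is $2\sqrt r$-Lipschitz, and takes values in $[n/4,7n/12]$.

*Separation.* Since $\sum_{j>k}h_j\le h_k/3$, the final curve and all regions inspected after level $k$ lie in the strip $F_k\le y\le F_k+h_k/3$. On the middle quarter of $I$ we have $\tau_I\ge3h_k/4$. Thus $T_I$ lies at least $h_k/8$ below the strip if $z_I=1$, and at least $h_k/6$ above it if $z_I=0$. Its distance from the strip is at least $h_k/(16\sqrt r)$, which exceeds $\sqrt n$ for large $n$.

Regions of the same level are at least $3w_k/4$ apart. So, for every outcome, the inspected regions are pairwise at least $\sqrt n$ apart. Moreover, $T_I\subset U$ if $z_I=1$ and $T_I\subset U^c$ otherwise, and $T_I$ is at least $\sqrt n$ from the other side of the cut.

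*Imbalance.* Let $\mathcal F$ be generated by all revealed bits. It determines $U$, and given $\mathcal F$ the unrevealed bits remain independent and fair.

Truncate the power series of $\varphi$ at degree $n^{1/4}$. This changes each $f_i$ by at most $Cte^{-cn^{1/4}}$. Each truncated $f_i$ depends on at most one inspected region, and in that case $i$ is on the same side of the cut as the region. Therefore
$$\mathbb E[f(U)\mid\mathcal F]-\gamma|U|=\sum_Iz_I\Phi(T_I)+o(t)=\sum_I\Phi(T_I)_++o(t).$$

Each $T_I$ is determined by earlier bits and is disjoint from the earlier regions. We can thus apply (13) conditionally on the past. The conditional means sum to at least
$$ct\sum_{k=1}^r4^k\sqrt{w_kh_k}=ct\,n\,r^{3/4}.$$
The martingale of deviations from these means has variance at most $Ct^2\sum_k4^kw_kh_k\le Ct^2n^2$.

Also, $f(U)-\mathbb E[f(U)\mid\mathcal F]$ and $|U|(\bar f-\gamma)$ are $O_{\mathbb P}(tn)$. Hence $\Delta(U)\ge ctnr^{3/4}$ with probability $1-o(1)$. The right side of (11) is $O_{\mathbb P}(n)$, and $r^{3/4}\asymp\Lambda_2$. This proves (b).

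**Proof of (b) for $d=1$, and of (c).** Fix an arc $U$ with $\lfloor N/2\rfloor$ nodes. By Lemma 4, we can choose a constant $K$ such that $\eta_U\le K$ with probability at least $1-\delta/2$. If $G_0$ solves (1), then (4) for $U$ and $U^c$ gives
$$\Big|\frac{f(U)}{f(\mathcal V)}-\frac{m(U)}{m(\mathcal V)}\Big|\le\frac{\eta_U}{m(\mathcal V)}. \tag{14}$$

For (b), condition on $X$ and put $\alpha=m(U)/m(\mathcal V)$. Exchanging the arcs if necessary, assume $\alpha\le1/2$. When $\eta_U\le K$ and $\bar m\ge\beta/2$, inequality (14) confines
$$\Psi=f(U)-\alpha f(\mathcal V)=(1-\alpha)f(\mathcal V)-f(U^c)$$
to $[-CK,CK]$.

By (12), raising any bit in the middle half of $U$ increases $\Psi$ by at least $c't$, for some constant $c'>0$. Fix all other disorder variables. The bit patterns that place $\Psi$ in a given half-open interval of length $c't$ form an antichain. By Sperner's theorem, as in Erdős's solution of the Littlewood–Offord problem, they have probability at most $C/\sqrt N$. Thus
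$$\Pr(|\Psi|\le CK)\le C(1+K/t)/\sqrt N,$$
which is small when $t\sqrt N$ is large.

For (c), condition on $\omega$ instead. When $\eta_U\le K$, inequality (14) reads $|\sum_i(\mathbf 1_U(i)-\alpha')m_i|\le K$, where $\alpha'=f(U)/f(\mathcal V)$. On one of the two arcs, the common coefficient has size at least $1/2$. The $m_i$ are i.i.d. with variance of order $1/P$, and their standardized third moments are bounded uniformly in $P$. The Berry–Esseen theorem bounds the probability by $C(K\sqrt{P/N}+N^{-1/2})$, which is small when $P\le cN$. ∎

## Appendix D. Proof of Proposition 1

Let $f=\operatorname{dg}e^{-tS}$. We have $z^2/3\le e^z-1-z\le z^2$ on $[-1,1]$, and $S$ has zero diagonal. Therefore
$$\frac{t^2\deg(i)}{3\cdot51^2}\le f_i-1\le\frac{t^2\deg(i)}{51^2}. \tag{15}$$

(a) Every cut has capacity at least $51^{-2}$. Hence $\chi(\operatorname{dg}G_0)\le Ct^2N$ and $\Lambda\le CN$. Also $R\le CN$ and $\rho(G_0)\le Ct$, so Theorem 1 applies.

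(b) The Paley graph on 101 nodes is 50-regular, with eigenvalues $50$ and $(-1\pm\sqrt{101})/2$. All exceed $4.5$ in absolute value. Join $N/202$ copies in a chain by single edges, and call this node set $U$. Attach a path with $N/2$ nodes to one end of the chain by a further edge, the junction. Choose the joining edges to have distinct endpoints, so that their adjacency matrix has norm one.

Let $A'$ be $A$ with the junction removed. By Weyl's inequality, the spectra of $A$ and $A'$ lie in
$$\mathcal K=[-3,3]\cup\{z\in\mathbb R:3.5\le|z|\le51\}.$$
Let $\psi$ be $0$ on the first part and $1$ on the second. Then $\psi(A')=D_U$, while $W=\psi(A)$ belongs to $\mathcal A$.

The function $\psi$ extends analytically to a neighborhood of $\mathcal K$. By the Bernstein–Walsh theorem, there are polynomials $p_k$ of degree at most $k$ with $|\psi-p_k|\le Ce^{-ck}$ on $\mathcal K$. Row $i$ of $p_k(A)-p_k(A')$ vanishes if $i$ is at distance at least $k$ from the junction. The Euclidean row norms of $E=W-D_U$ thus decay exponentially with that distance. Only boundedly many nodes lie at each distance, so the row norms have a bounded sum. It follows that $|\operatorname{tr}(G_0E)|\le C$ and $\mathbb E\|EX\|_1\le CP$.

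If $G_0$ solves (1), then (10) gives
$$\frac{\bar m}{\bar f}\big(f(U)-|U|\bar f\big)\le m(U)-|U|\bar m+O_{\mathbb P}(1).$$
The right side is $O_{\mathbb P}(1)$ when $P\ge N$. Degrees are at least 50 in $U$ and at most 2 outside it. By (15), the left side is at least $ct^2N$ with probability $1-o(1)$. The inequality therefore fails with probability at least $1-\delta$ once $t^2N$ exceeds a large constant. ∎
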